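\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Pr}}
\newcommand{\Prc}{\operatorname{Prc}}
\newcommand{\ind}{\mathbf{1}}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}

\title{Approximating the Shapley Value of\\
Minimum Cost Spanning Tree Saving Games\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study relative-error approximation of the Shapley value in the saving game of a minimum cost spanning tree problem with $n$ players and non-negative edge weights. Jimbo and Matsui obtained error $\varepsilon$ for all players, with probability $1-\delta$, in $O(n^8\varepsilon^{-2}\log(n/\delta))$ time. We obtain the same guarantee with
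$O\bigl((m+n/\varepsilon^2)\log^3(n/\varepsilon)\log(2/\delta)\bigr)$
unit-cost operations, on any network of $m$ edges in which every player is adjacent to the root. On complete graphs this is $n^2+n/\varepsilon^2$ up to logarithmic factors. For $m\ge 2n$ and $\varepsilon<1/3$, we show that $\Omega(m)$ weights must be read in the worst case, even to approximate the value of one player.
\end{abstract}

\section{Introduction}\label{sec:intro}

When several agents build a network that connects them to a common supplier, they have to agree on how to divide the bill. Bird~\cite{bird} modelled this situation by the minimum cost spanning tree game (MCST game), in which a coalition pays for a cheapest tree on its members and the supplier. The associated saving game records how much less this is than connecting each member directly. The Shapley value~\cite{shapley} is a standard rule for dividing either the cost or the saving.

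Ando~\cite{ando} proved that computing the Shapley value of an MCST game is \#P-hard, already for 0-1 weights. One may instead average marginal contributions over random permutations, as proposed by Mann and Shapley~\cite{mann}. Ando and Takase~\cite{andotakase} bounded the additive error of this method for MCST games. Liben-Nowell, Sharp, Wexler and Woods~\cite{liben} gave a fully polynomial-time randomized approximation scheme (FPRAS) for monotone supermodular games, but MCST-saving games need not be supermodular.

The closest earlier work is that of Jimbo and Matsui~\cite{jm}, who showed that permutation sampling is an FPRAS for MCST-saving games. Their main theorem \cite[Theorem~4.7]{jm} gives relative error $\varepsilon$ for all $n$ players, with probability $1-\delta$, from $n^2(n-1)^4\ln(2nH/\delta)/(2\varepsilon^2)$ permutations, where $H$ is the number of distinct positive weights. Each permutation takes $O(n^2)$ time, for a total of $O(n^8\varepsilon^{-2}\log(n/\delta))$. We know of no better bound in the literature.

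In this paper, we achieve the same guarantee in time
\[
O\Bigl(\bigl(m\log^3 n+n\varepsilon^{-2}\log^2 n\,\log(n/\varepsilon)\bigr)\log(2/\delta)\Bigr)
\]
in the unit-cost model (Theorem~\ref{thm:main}). The weights are arbitrary non-negative numbers, and the network is any graph with $m$ edges in which all players are adjacent to the supplier. For the complete graphs of~\cite{jm}, ignoring logarithms, $n^8/\varepsilon^2$ becomes $n^2+n/\varepsilon^2$. In particular, the factor $1/\varepsilon^2$ multiplies only the size of the output. For $\sqrt{n/m}\le\varepsilon<1/3$ and $\delta=1/4$, the bound is optimal up to a factor $O(\log^3 n)$. We also show that the number of permutations needed by the original method grows as $n^2$ in the worst case, and that finding the sign of a Shapley value in the cost game is \#P-hard.

Our starting point is to write a marginal saving as a sum of edge contributions, each of which is a non-increasing function of the coalition. A pilot experiment determines the share of every edge in the Shapley value within a constant factor. After that, each player examines only one of its edges per sampled coalition, and the resulting estimator has relative variance $O(\log n)$.

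The same pilot experiment supplies sparse graphs on which a sample can be evaluated in time nearly linear in $n$. The idea of such graphs is due to Goemans and Vondr\'ak~\cite{gv}, who showed that $O(n\log n/p)$ fixed edges contain, with high probability, the minimum spanning tree on a random vertex set of density $p$. Our count of the relevant edges is the vertex analogue of the sampling lemma of Karger, Klein and Tarjan~\cite{kkt}, which appears in Hajiaghayi and Mittal~\cite[Lemma~3.2]{hm}. Treating coalition sizes separately is also an established device in Shapley value estimation; see~\cite{maleki}.

Section~\ref{sec:pre} fixes notation and recalls standard facts. Section~\ref{sec:edge} develops the decomposition into edge contributions. Section~\ref{sec:mc} describes and analyzes the algorithms. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conclusion} treats the cost game and concludes.

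\section{Preliminaries}\label{sec:pre}

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of players and let $r$ be the root. A \emph{network} is a simple graph $G=(N\cup\{r\},E)$ that contains every \emph{root edge} $\{r,i\}$, together with weights $w\colon E\to\mathbb{R}_{\ge0}$. We abbreviate $\{x,y\}$ to $xy$, put $m=|E|\ge n$, and let $\Gamma(i)$ be the set of players adjacent to $i$. For $S\subseteq N$, let $c(S)$ be the cost of a minimum spanning tree of the induced subgraph $G[S\cup\{r\}]$, and let
\[
v(S)=\sum_{i\in S}w(ri)-c(S).
\]
Then $(N,c)$ is the \emph{MCST game} and $(N,v)$ is the \emph{MCST-saving game}. Allowing incomplete graphs only shortens the input, since a missing edge $ij$ can be given the weight $\max\{w(ri),w(rj)\}$ without changing $c$.

For a permutation $\pi$ of $N$, let $\Prc(\pi,i)$ be the set of players before $i$, and let
\[
\Delta_i(\pi)=v(\Prc(\pi,i)\cup\{i\})-v(\Prc(\pi,i)).
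\]
The Shapley value of $(N,v)$ is given by $\phi_i=\Exp[\Delta_i(\pi)]$ for uniformly random $\pi$. That of $(N,c)$ is given by $\varphi_i=w(ri)-\phi_i$.

We sort the edges once by weight, breaking ties arbitrarily, and denote the resulting strict order by $\prec$. \emph{Maxima and minima of edges always refer to $\prec$}, and the symbols $-\infty,+\infty$ lie below and above all edges. For a connected subgraph $F$, ``the MST'' is the tree that Kruskal's algorithm selects under $\prec$. The \emph{bottleneck edge} $\beta_F(x,y)$ is the minimum, over all $x$--$y$ paths in $F$, of the largest edge of the path. We set $\beta_F(x,x)=-\infty$. The following facts are standard.
\begin{description}
\item[\rm(F1)] An edge $e$ of $F$ lies outside the MST if and only if its ends are joined in $F$ by a path of edges smaller than $e$.
\item[\rm(F2)] The edge $\beta_F(x,y)$ is the largest one on the $x$--$y$ path of the MST. Adding a new edge $xy$ to $F$ lowers the cost of the MST by $\max\{0,w(\beta_F(x,y))-w(xy)\}$.
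\end{description}

Let $\bar X$ be the average of $M$ independent random variables in $[0,1]$, each with mean $\mu$. We use Hoeffding's inequality, which bounds each of $\Prob[\bar X\ge\mu+\theta]$ and $\Prob[\bar X\le\mu-\theta]$ by $e^{-2M\theta^2}$ for $\theta>0$, and the Chernoff bound $\Prob[|\bar X-\mu|>\varepsilon\mu]\le2e^{-M\mu\varepsilon^2/3}$ for $0<\varepsilon<1$; see~\cite{dp}. The former yields the \emph{median principle}: if $K$ is odd and each of $K$ independent, identically distributed vectors lies in a given box with probability at least $3/4$, then their coordinatewise median lies in the box with probability at least $1-e^{-K/8}$.

In time bounds, an arithmetic operation, a comparison, a memory access and the drawing of a uniform random number each cost one unit.

\section{Edge Contributions in MCST-Saving Games}\label{sec:edge}

This section splits the Shapley value of a player among the incident edges. We imagine that a new player $i$ first connects to the root and then acquires its other edges in increasing order.

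Let $i\in N$, $j\in\Gamma(i)$ and $S\subseteq N\setminus\{i\}$. Form the connected graph $G_{ij}(S)$ from $G[S\cup\{r,j\}]$ by adding the vertex $i$, the edge $ri$, and all edges $ik\in E$ with $k\in S$ and $ik\prec ij$. Define
\begin{equation}\label{eq:def}
b_{ij}(S)=\max\bigl\{ij,\ \beta_{G_{ij}(S)}(i,j)\bigr\},\qquad
g_{ij}(S)=w(b_{ij}(S))-w(ij).
\end{equation}
Thus $b_{ij}(S)$ is an edge, and the \emph{edge contribution} $g_{ij}(S)$ is a non-negative number. Both depend on the ordered pair $(i,j)$. For example,
\[
g_{ij}(\emptyset)=\max\{w(ri),w(rj),w(ij)\}-w(ij).
\]
Whenever a pair $(i,j)$ is under discussion, $\Exp_u$ and $\Prob_u$ refer to a uniformly random $u$-element subset $R$ of $N\setminus\{i,j\}$, where $0\le u\le n-2$. We usually omit the argument $R$.

\begin{Theorem}\label{thm:decomp}
Every MCST-saving game has the following properties.
\begin{description}
\item[\rm(1)] The functions $b_{ij}$ and $g_{ij}$ are non-increasing in $S$ and do not depend on whether $j\in S$.
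\item[\rm(2)] For $S\subseteq N\setminus\{i\}$, we have $v(S\cup\{i\})-v(S)=\sum_{j\in S\cap\Gamma(i)}g_{ij}(S)$.
\item[\rm(3)] We have $\phi_i=\sum_{j\in\Gamma(i)}\psi_{ij}$, where
$\displaystyle\psi_{ij}=\sum_{u=0}^{n-2}\frac{u+1}{n(n-1)}\,\Exp_u[g_{ij}]$.
\end{description}
\end{Theorem}

\begin{proof}
(1) We have $G_{ij}(S)=G_{ij}(S\setminus\{j\})$. Enlarging $S$ enlarges this graph and so cannot increase a bottleneck edge.

(2) The graph $G[S\cup\{r\}]$ with the pendant edge $ri$ has an MST of cost $c(S)+w(ri)$. Insert the edges $ij$, $j\in S\cap\Gamma(i)$, in increasing order. Just before $ij$ is inserted, the graph is $G_{ij}(S)$. By (F2), the insertion lowers the cost by $g_{ij}(S)$. The final cost is $c(S\cup\{i\})$, so the total decrease is $v(S\cup\{i\})-v(S)$.

(3) With probability $\frac1n\cdot\frac{u+1}{n-1}$, player $i$ has exactly $u+1$ predecessors and $j$ is one of them. Given this event, the others form a uniform $u$-subset of $N\setminus\{i,j\}$. Now take expectations in (2).
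\end{proof}

The next statement uses the permutations that begin with $j,i$, as in \cite[Corollary~3.2]{jm}. The decomposition lets us compare them directly with every other permutation.

\begin{Cor}\label{cor:range}
For every player $i$ and permutation $\pi$, we have $0\le\Delta_i(\pi)\le n(n-1)\phi_i$.
\end{Cor}

\begin{proof}
Parts (1) and (2) give $0\le\Delta_i(\pi)\le\sum_{j\in\Gamma(i)}g_{ij}(\emptyset)$. The terms $u=0$ in (3) show that this sum is at most $n(n-1)\phi_i$.
\end{proof}

Monotonicity also controls higher moments. The proof is the familiar argument with a union of independent copies, often used for the threshold theorem of Bollob\'as and Thomason~\cite{bt}.

\begin{Lemma}\label{lem:moment}
Let $f\ge0$ be a non-increasing function on the subsets of $N\setminus\{i,j\}$. For integers $\ell\ge1$, $u\ge0$ and $\ell u\le y\le n-2$,
\[
\Exp_y[f^\ell]\le(\Exp_u[f])^\ell .
\]
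In particular, $\Exp_u[f]$ is non-increasing in $u$. If an event is closed under taking subsets and has $\Prob_u$-probability at most $1/2$, where $u\ge1$, then its $\Prob_y$-probability is at most $2^{-\lfloor y/u\rfloor}$ for all $0\le y\le n-2$.
\end{Lemma}

\begin{proof}
Choose independent uniform $u$-subsets $R_1,\dots,R_\ell$, and let $R$ be uniform among the $y$-subsets containing their union. By symmetry, $R$ is a uniform $y$-subset. Since $f(R)^\ell\le f(R_1)\cdots f(R_\ell)$, the inequality follows from independence. For the remaining claims, take $\ell=1$, or take an indicator function and $\ell=\lfloor y/u\rfloor$; the case $y<u$ of the last claim is trivial.
\end{proof}

We next identify the edges needed to evaluate \eqref{eq:def}. For $S\subseteq N$, call a non-root edge $ij$ \emph{$S$-light} if it belongs to the MST of $G[S\cup\{r,i,j\}]$. A \emph{subnetwork} is a spanning subgraph $G'$ of $G$ that contains all root edges. Define $b^{G'}_{ij}(S)$ and $g^{G'}_{ij}(S)$ by \eqref{eq:def} with $G_{ij}(S)\cap G'$ in place of $G_{ij}(S)$. The edge $ij\in E$ itself need not belong to $G'$.

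\begin{Lemma}\label{lem:light}
Light edges have the following properties.
\begin{description}
\item[\rm(1)] The edge $ij$ is $S$-light if and only if $b_{ij}(S\setminus\{i,j\})\succ ij$.
\item[\rm(2)] For $0\le u\le n-2$, the sum of $\Prob_u[ij\text{ is $R$-light}]$ over all non-root edges $ij$ is at most $n(n-1)/(u+2)$.
\item[\rm(3)] If a subnetwork $G'$ contains every $S$-light edge, then $g^{G'}_{ij}(S)=g_{ij}(S)$ for all $i\in N\setminus S$ and $j\in\Gamma(i)$.
\end{description}
\end{Lemma}

\begin{proof}
(1) The graphs $G[S\cup\{r,i,j\}]$ and $G_{ij}(S\setminus\{i,j\})$ have the same edges below $ij$, and the second does not contain $ij$. Apply (F1).

(2) Let $T$ be a uniform $(u+2)$-subset of $N$. The edge $ij$ belongs to the MST of $G[T\cup\{r\}]$ with probability
\[
\frac{(u+2)(u+1)}{n(n-1)}\,\Prob_u[ij\text{ is $R$-light}].
\]
That tree has at most $u+1$ non-root edges. Summing over $ij$ proves the claim.

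(3) Let $e$ be an edge of $G_{ij}(S)$ outside $G'$. It is neither a root edge nor $S$-light. Hence its ends are joined in $G[S\cup\{r\}\cup e]$ by a path of smaller edges. If $i\notin e$, this path lies in $G[S\cup\{r,j\}]$. If $i\in e$, then $e\prec ij$, the path lies in $G[S\cup\{r,i\}]$, and its edge at $i$ is smaller than $ij$. In both cases the path lies in $G_{ij}(S)$. By (F1), the MST of $G_{ij}(S)$ is therefore contained in $G'$. By (F2), passing to $G_{ij}(S)\cap G'$ changes no bottleneck edge.
\end{proof}

\section{Monte Carlo Method}\label{sec:mc}

We first sharpen the analysis of permutation sampling and then construct the faster scheme. Throughout this section, $0<\varepsilon<1$ and $0<\delta<1$.

\subsection{Sampling Permutations}

\begin{Theorem}\label{thm:perm}
Let $\phi^A_i$ be the average of $\Delta_i(\pi)$ over $M$ independent uniform permutations.
\begin{description}
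\item[\rm(1)] If $M\ge3n(n-1)\ln(2/\delta)/\varepsilon^2$, then $\Prob[\,|\phi_i^A-\phi_i|\le\varepsilon\phi_i\,]\ge1-\delta$ for each $i\in N$.
\item[\rm(2)] If $M\ge3n(n-1)\ln(2n/\delta)/\varepsilon^2$, then $\Prob[\,\forall i\in N,\ |\phi_i^A-\phi_i|\le\varepsilon\phi_i\,]\ge1-\delta$.
\end{description}
\end{Theorem}

\begin{proof}
We use Corollary~\ref{cor:range}. If $\phi_i=0$, then $\phi_i^A=0$. Otherwise $\Delta_i(\pi)/(n(n-1)\phi_i)$ lies in $[0,1]$ and has mean $1/(n(n-1))$. The Chernoff bound gives (1), and a union bound gives (2).
\end{proof}

Section~\ref{sec:lower} shows that the factor $n^2$ is necessary for this estimator. In the rest of this section we assume $n\ge5$; smaller games are solved exactly in constant time.

\subsection{Evaluating Edge Contributions}

Fix a subnetwork $G'$, given by adjacency lists, and a coalition $S$ of size $s$. Put
\[
\sigma(G',S)=\sum_{k\in S}\deg_{G'}(k),\qquad d=\beta_{G'[S\cup\{r\}]} .
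\]
Run Prim's algorithm on $G'[S\cup\{r\}]$ from the root. Let $x_0=r,x_1,\dots,x_s$ be the order in which it reaches the vertices, and let $e_l$ be the edge that attaches $x_l$. The following property of this \emph{Prim order} is known (see, e.g., \cite{bm,zs}); we include the short proof.

\begin{Lemma}\label{lem:prim}
For $p<q$, we have $d(x_p,x_q)=\max\{e_{p+1},\dots,e_q\}$.
\end{Lemma}

\begin{proof}
For $p<l\le q$, every $x_p$--$x_q$ path leaves $\{x_0,\dots,x_{l-1}\}$, and $e_l$ is the smallest edge leaving this set. This proves ``$\succeq$''. For ``$\preceq$'', it suffices to show $d(x_{l-1},x_l)\preceq e_l$, which we do by induction on $l$. Write $e_l=x_{l'}x_l$ with $l'<l$. The edges $e_{l'+1},\dots,e_{l-1}$ were chosen while $e_l$ was available, so they are smaller than $e_l$. By induction, $d(x_{l-1},x_{l'})\preceq e_l$. Appending $e_l$ to a path that attains this bound completes the step.
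\end{proof}

\begin{Lemma}\label{lem:eval}
The following computations are possible.
\begin{description}
\item[\rm(1)] For $S\ne\emptyset$, all edges $b_{ij}(S)$ with $j\in S$ and $i\in\Gamma(j)\setminus S$ can be found in $O(\sigma(G,S)\log n)$ time.
\item[\rm(2)] Suppose that one neighbor $J_i\in\Gamma(i)$ is given for each $i$ in a set $I\subseteq N\setminus S$. Then all values $g^{G'}_{iJ_i}(S)$, $i\in I$, can be found in $O(n\log n+\sigma(G',S))$ time.
\end{description}
\end{Lemma}

\begin{proof}
In (1) we take $G'=G$. Write $\sigma=\sigma(G',S)\ge s$. The graph $G'[S\cup\{r\}]$ can be read from the adjacency lists of the members of $S$. In $O(\sigma+s\log n)$ time we run Prim's algorithm with Fibonacci heaps~\cite{ft} and tabulate the maxima of $e_1,\dots,e_s$ over all intervals whose length is a power of two. Every interval is a union of two such intervals, so Lemma~\ref{lem:prim} then gives any value of $d$ in constant time.

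Let $D_j(k)=\beta_{G'[S\cup\{r,j\}]}(j,k)$, and let $C_{ij}$ be the set of $k\in S$ such that $ik$ is an edge of $G'$ and $ik\prec ij$. Separating the first edge of a path from $i$ to $j$ gives
\begin{equation}\label{eq:eval}
b^{G'}_{ij}(S)=\max\Bigl\{ij,\ \min\bigl\{\max\{ri,D_j(r)\},\ \min_{k\in C_{ij}}D_j(k)\bigr\}\Bigr\}.
\end{equation}
Here an empty minimum is $+\infty$. The first edges $ik$, $k\in C_{ij}$, could be omitted because they are smaller than $ij$.

(1) For $j\in S$ we have $D_j(k)=d(j,k)$. Group the edges between $S$ and $N\setminus S$ by their end $i\notin S$, and process each group in increasing order. Keep the ends in $S$ seen so far in a balanced search tree, keyed by Prim order. When $ij$ is reached, the tree holds $C_{ij}$. By Lemma~\ref{lem:prim}, $\min_{k\in C_{ij}}d(j,k)$ is attained at the predecessor or the successor of $j$ in the tree. Thus each edge takes $O(\log n)$ time.

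(2) For a player $i\notin S$, let $\Lambda_i$ be its set of $G'$-neighbors in $S\cup\{r\}$. These sets have total size at most $n+\sigma$ and can be listed in $O(n+\sigma)$ time. By \eqref{eq:eval}, it suffices to find $D_{J_i}(k)$ for all $i\in I$ and $k\in\Lambda_i$. If $J_i\in S$, these are values of $d$. For every player $j\notin S$, consider
\[
W_j=\Lambda_j\cup\bigcup_{i\in I:\,J_i=j}\Lambda_i .
\]
These sets have total size at most $2(n+\sigma)$. One scan through the adjacency lists of $x_0,\dots,x_s$ lists each $W_j$ in Prim order, say as $z_1,\dots,z_q$. Reading $jz_l$ as $+\infty$ when it is not an edge of $G'$, we have
\[
D_j(z_p)=\min_{1\le l\le q}\max\{jz_l,\ d(z_l,z_p)\}.
\]
Let $\alpha_p$ be this minimum restricted to $l\le p$. Lemma~\ref{lem:prim} gives
\[
\alpha_1=jz_1,\qquad \alpha_p=\min\bigl\{jz_p,\ \max\{\alpha_{p-1},d(z_{p-1},z_p)\}\bigr\}.
\]
A symmetric recurrence handles $l\ge p$. Hence two passes compute $D_j$ on $W_j$ in $O(|W_j|)$ time. We store the results in an array indexed by vertices, answer all queries with $J_i=j$, and move on to the next $j$.
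\end{proof}

\subsection{Pilot Experiment}

Let $U$ be the set of powers of two $1,2,4,\dots$ not exceeding $(n-1)/4$. A \emph{trial at scale $u\in U$} is the following experiment. Cover the positions $1,\dots,n$ by consecutive intervals of length $u+1$, shifting the last interval so that it ends at $n$. Draw a uniform permutation of $N$. The players in one interval form a \emph{block}, and $B(j)$ denotes the first block containing $j$. For each ordered pair of adjacent players, record the edge
\[
Y_{ij}=\begin{cases}b_{ij}(B(j))&\text{if }i\notin B(j),\\ ij&\text{otherwise.}\end{cases}
\]
The \emph{pilot experiment} performs $4P$ independent trials at each scale, where $P=\lceil8\ln(80m|U|)\rceil$. Let $t_{ij}(u)$ be the $P$-th largest of the $4P$ values of $Y_{ij}$ at scale $u$. We call the pilot \emph{successful} if, for all $u\in U$, $i\in N$ and $j\in\Gamma(i)$,
\begin{equation}\label{eq:success}
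\Prob_u[b_{ij}\succ t_{ij}(u)]\le\tfrac12
\quad\text{and}\quad
\Prob_u[b_{ij}\succeq t_{ij}(u)]\ge\tfrac18 .
\end{equation}
In these probabilities $t_{ij}(u)$ is held fixed.

\begin{Lemma}\label{lem:pilot}
The pilot experiment takes $O(m\log^3n)$ time and is successful with probability at least $19/20$.
\end{Lemma}

\begin{proof}
Each player lies in at most two blocks, so a trial takes $O(m\log n)$ time by Lemma~\ref{lem:eval}(1). There are $O(\log^2n)$ trials, and sorting the recorded values fits within the stated bound.

Fix $u,i,j$. The set $B(j)\setminus\{j\}$ is a uniform $u$-subset of $N\setminus\{j\}$. It avoids $i$ with probability $1-u/(n-1)\ge3/4$, and in that case it is uniform in $N\setminus\{i,j\}$. Let $e^-$ be the smallest edge with $\Prob_u[b_{ij}\succ e^-]\le1/2$, and let $e^+$ be the largest edge with $\Prob_u[b_{ij}\succeq e^+]\ge1/8$. Condition \eqref{eq:success} says that $e^-\preceq t_{ij}(u)\preceq e^+$.

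By the choice of these edges, $\Prob_u[b_{ij}\succeq e^-]>1/2$, $\Prob_u[b_{ij}\succ e^+]<1/8$ and $e^+\succeq ij$. Consequently,
\[
\Prob[Y_{ij}\succeq e^-]\ge\tfrac38,\qquad \Prob[Y_{ij}\succ e^+]\le\tfrac18 .
\]
If $t_{ij}(u)\prec e^-$, then fewer than a quarter of the trials have $Y_{ij}\succeq e^-$. If $t_{ij}(u)\succ e^+$, then at least a quarter have $Y_{ij}\succ e^+$. By Hoeffding's inequality, each of these events has probability at most $e^{-P/8}$. The total failure probability is at most $4m|U|e^{-P/8}\le1/20$.
\end{proof}

We use the pilot in two ways. First, it provides sampling weights:
\[
\gamma_{ij}(u)=w(t_{ij}(u))-w(ij)\ge0,\qquad
a_{ij}=g_{ij}(\emptyset)+\sum_{u\in U}u^2\gamma_{ij}(u),\qquad
a_i=\sum_{j\in\Gamma(i)}a_{ij}.
\]

\begin{Lemma}\label{lem:weights}
If the pilot is successful, then for all $i\in N$ and $j\in\Gamma(i)$,
\[
\tfrac1{64}\,n(n-1)\psi_{ij}\le a_{ij}\le32\,n(n-1)\psi_{ij}.
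\]
\end{Lemma}

\begin{proof}
We drop the subscripts $i,j$ and put $\Psi=n(n-1)\psi=\sum_{y=0}^{n-2}(y+1)\Exp_y[g]$.

By \eqref{eq:success}, $\gamma(u)\le8\Exp_u[g]$. There are at least $u/2$ integers in $(u/2,u]$, and $\Exp_y[g]$ is non-increasing in $y$. Therefore
\[
u^2\gamma(u)\le32\sum_{u/2<y\le u}(y+1)\Exp_y[g].
\]
These ranges of $y$ are disjoint and avoid $0$, while $g(\emptyset)=\Exp_0[g]$. Hence $a\le32\Psi$.

For the other inequality, define for $x\ge0$
\[
\Phi(x)=\sum_{y=0}^{n-2}(y+1)\Prob_y[g>x],\qquad
A(x)=\ind[g(\emptyset)>x]+\sum_{u\in U}u^2\,\ind[\gamma(u)>x].
\]
Their integrals over $[0,\infty)$ are $\Psi$ and $a$, so it suffices to prove $\Phi(x)\le64A(x)$. If $g(\emptyset)\le x$, then $\Phi(x)=0$. Assume $g(\emptyset)>x$.

Suppose first that $\gamma(u)>x$ for every $u\in U$. The largest element of $U$ exceeds $(n-1)/8$, and so
\[
\Phi(x)\le n(n-1)/2\le(n-1)^2\le64A(x).
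\]
Otherwise, let $u$ be the smallest element of $U$ with $\gamma(u)\le x$. Then $A(x)\ge u^2/4$: use the first term of $A(x)$ if $u=1$, and the term of $u/2$ if $u>1$. The event $g>x$ implies $b\succ t(u)$, so $\Prob_u[g>x]\le1/2$. Lemma~\ref{lem:moment} now gives
\[
\Phi(x)\le\sum_{y\ge0}(y+1)2^{-\lfloor y/u\rfloor}\le u^2\sum_{l\ge0}(l+1)2^{-l}=4u^2\le16A(x).\qedhere
\]
\end{proof}

Second, the pilot provides sparse subnetworks. For $u\in U$, let $Q_u$ be the set of non-root edges $ij$, written with $i<j$, such that $t_{ij}(u)\succ ij$. Given an integer $L\ge4$, define $G^{(s)}$ for $0\le s\le n-1$ as follows. If $s\le L+1$, let $G^{(s)}=G$. Otherwise, let $u$ be the largest power of two with $uL\le s-2$. Then $u\in U$, and we let $G^{(s)}$ consist of $Q_u$ and the root edges. There are at most $|U|+1$ different graphs $G^{(s)}$, so all of them can be built in $O(m\log n)$ time.

\begin{Lemma}\label{lem:sparse}
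Fix a successful pilot, and let $S$ be a uniform $s$-subset of $N$, where $0\le s\le n-1$.
\begin{description}
\item[\rm(1)] We have $\Exp[\sigma(G^{(s)},S)]\le49nL$.
\item[\rm(2)] With probability at least $1-m2^{-L}$, the graph $G^{(s)}$ contains every $S$-light edge.
\end{description}
\end{Lemma}

\begin{proof}
If $s\le L+1$, then $\sigma(G,S)\le sn\le2nL$ and no edge is missing. Otherwise take $u$ as above. Its maximality gives $s\le2uL+1\le3uL$.

(1) By \eqref{eq:success} and Lemma~\ref{lem:light}(1), each edge of $Q_u$ is $R$-light with $\Prob_u$-probability at least $1/8$. Lemma~\ref{lem:light}(2) implies $|Q_u|\le8n^2/u$. Hence
\[
\Exp[\sigma(G^{(s)},S)]=s+2|Q_u|\,s/n\le n+48nL .
\]

(2) Let $ij\notin Q_u$ be a non-root edge with $i<j$. Then $t_{ij}(u)=ij$, so $\Prob_u[b_{ij}\succ ij]\le1/2$. The set $S\setminus\{i,j\}$ has at least $s-2\ge uL$ elements and is uniform given its size. By Lemmas~\ref{lem:moment} and~\ref{lem:light}(1), the edge is $S$-light with probability at most $2^{-L}$. Take a union bound.
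\end{proof}

\subsection{A Near-Linear Time FPRAS}

Let $h=\sum_{l=1}^n1/l$. For $0\le s\le n-1$, put
\[
\rho_s=\frac1{2h}\Bigl(\frac1{s+1}+\frac1{n-s}\Bigr),\qquad
\lambda_s=2h\Bigl(\frac{s+1}{n+1}\Bigr)^2 .
\]
The numbers $\rho_s$ sum to one. Draw $s$ according to $\rho$, and then draw a uniform $s$-subset $S$ of $N$. Define $X_{ij}=\lambda_s\,g_{ij}(S)$ if $i\notin S$, and $X_{ij}=0$ otherwise. Note that $j$ is not required to belong to $S$.

\begin{Lemma}\label{lem:variance}
For $i\in N$ and $j\in\Gamma(i)$, we have $\Exp[X_{ij}]=\psi_{ij}$ and $\Exp[X_{ij}^2]\le72h\,\psi_{ij}^2$.
\end{Lemma}

\begin{proof}
Given $s$, the event $i\notin S$ has probability $(n-s)/n$, and
\[
\rho_s\lambda_s\frac{n-s}{n}=\frac{s+1}{n(n+1)} .
\]
Given $s$ and $i\notin S$, the event $j\in S$ has probability $s/(n-1)$. The set $S\setminus\{j\}$ has size $u$ when either $s=u$ and $j\notin S$, or $s=u+1$ and $j\in S$. Thus every function $f$ on the subsets of $N\setminus\{i,j\}$ satisfies
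\begin{align}
\Exp\bigl[\lambda_s\ind[i\notin S]\,f(S\setminus\{j\})\bigr]
&=\sum_{u=0}^{n-2}\frac{(u+1)(n-1-u)+(u+2)(u+1)}{n(n+1)(n-1)}\,\Exp_u[f]\notag\\
&=\sum_{u=0}^{n-2}\frac{u+1}{n(n-1)}\,\Exp_u[f].\label{eq:identity}
\end{align}
The choice $f=g_{ij}$ gives the mean.

Write $\mu_y=\Exp_y[g_{ij}]$. Since $\lambda_s\le\lambda_{|S\setminus\{j\}|+1}$, we may apply \eqref{eq:identity} to $f(R)=\lambda_{|R|+1}g_{ij}(R)^2$. Together with Lemma~\ref{lem:moment} for $\ell=2$, this gives
\[
\Exp[X_{ij}^2]\le\sum_{u=0}^{n-2}\frac{u+1}{n(n-1)}\,\lambda_{u+1}\,\mu_{\lfloor u/2\rfloor}^2 .
\]
Let $y=\lfloor u/2\rfloor$. As $\mu_0\ge\dots\ge\mu_y$, the definition of $\psi_{ij}$ yields
\[
\psi_{ij}\ge\frac{(y+1)(y+2)}{2n(n-1)}\,\mu_y .
\]
Moreover, $(u+2)^2\le(2y+3)^2\le\frac92(y+1)(y+2)$. It follows that $\lambda_{u+1}\mu_y\le18h\psi_{ij}$. A given $y$ arises only from $u=2y$ and $u=2y+1$, and so
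\[
\Exp[X_{ij}^2]\le18h\psi_{ij}\sum_{y=0}^{n-2}\frac{4y+3}{n(n-1)}\,\mu_y\le72h\,\psi_{ij}^2 .\qedhere
\]
\end{proof}

Algorithm~\ref{alg:main} combines these ingredients. Let $K$ be the smallest odd integer with $K\ge8\ln(20n)$, and set
\[
M=\lceil2^{20}h/\varepsilon^2\rceil,\qquad L=\lceil\log_2(20mKM)\rceil .
\]

\begin{algorithm}[ht]
\caption{}\label{alg:main}
\begin{algorithmic}[1]
\Input a network $(G,w)$ with $n\ge5$ players, and $0<\varepsilon<1$.
\Output an approximation $\phi^A$ of the Shapley value of $(N,v)$.
\State Run the pilot experiment. Compute all $a_{ij}$, $a_i$ and $G^{(s)}$.
\For{each of $KM$ independent rounds}
\State Draw $s$ according to $\rho$, and draw a uniform $s$-subset $S$ of $N$.
\State For each $i$ with $a_i>0$, independently draw $J_i\in\Gamma(i)$ with $\Prob[J_i=j]=a_{ij}/a_i$.
\State If the sum of $\sigma(G^{(s)},S)$ over this and all earlier rounds exceeds $980nLKM$, stop and output the zero vector.\label{line:stop}
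\State For each $i\notin S$ with $a_i>0$, record $Z_i=(a_i/a_{iJ_i})\,\lambda_s\,g^{G^{(s)}}_{iJ_i}(S)$, using Lemma~\ref{lem:eval}(2).
\State For all other players, record $Z_i=0$.
\EndFor
\State Divide the rounds into $K$ groups of $M$. Output as $\phi_i^A$ the median of the $K$ group averages of $Z_i$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:main}
Let $\phi$ be the Shapley value of the MCST-saving game on a network with $n\ge5$ players, $m$ edges including all root edges, and non-negative weights. Let $0<\varepsilon,\delta<1$ and
\[
\tau=m\log^3n+\frac{n}{\varepsilon^2}\log^2n\,\log\frac n\varepsilon .
\]
\begin{description}
\item[\rm(1)] Algorithm~\ref{alg:main} always stops within $O(\tau)$ unit-cost operations, and
\[
\Prob\bigl[\forall i\in N,\ |\phi_i^A-\phi_i|\le\varepsilon\phi_i\bigr]\ge4/5 .
\]
\item[\rm(2)] The coordinatewise median $\hat\phi$ of $O(\log(2/\delta))$ independent runs is obtained in $O(\tau\log(2/\delta))$ operations and satisfies
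\[
\Prob\bigl[\forall i\in N,\ |\hat\phi_i-\phi_i|\le\varepsilon\phi_i\bigr]\ge1-\delta .
\]
\end{description}
\end{Theorem}

\begin{proof}
(1) We begin with the running time. Sorting the edges and executing the first line take $O(m\log^3n)$ time by Lemma~\ref{lem:pilot}. With precomputed prefix sums, $s$ and each $J_i$ can be drawn in $O(\log n)$ time. Drawing $S$ and computing $\sigma(G^{(s)},S)$ from stored degrees take $O(n)$ time. By Lemma~\ref{lem:eval}(2) and the test in line~\ref{line:stop}, all rounds together take $O(KMn(\log n+L))$ time. Since $K=O(\log n)$, $M=O(\varepsilon^{-2}\log n)$ and $L=O(\log(n/\varepsilon))$, the total is $O(\tau)$.

For the error, fix a successful pilot, and imagine that the random choices of all $KM$ rounds are made in advance. By Lemma~\ref{lem:weights}, $a_{ij}=0$ if and only if $\psi_{ij}=0$. In particular, if $a_i=0$, then $\phi_i^A=\phi_i=0$.

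For a player with $a_i>0$, consider in each round the variable
\[
Z_i^*=(a_i/a_{iJ_i})\,X_{iJ_i},
\]
which is $Z_i$ evaluated in $G$ instead of $G^{(s)}$. As $J_i$ is independent of $S$, Lemma~\ref{lem:variance} and Theorem~\ref{thm:decomp}(3) give $\Exp[Z_i^*]=\sum_{j:\,a_{ij}>0}\psi_{ij}=\phi_i$. Lemmas~\ref{lem:variance} and~\ref{lem:weights} give
\[
\Exp[(Z_i^*)^2]\le72h\sum_{j:\,a_{ij}>0}\frac{a_i\psi_{ij}}{a_{ij}}\,\psi_{ij}
\le72h\cdot32\cdot64\,\phi_i^2\le2^{18}h\,\phi_i^2 .
\]
By Chebyshev's inequality, a group average of $Z_i^*$ is within $\varepsilon\phi_i$ of $\phi_i$ with probability at least $3/4$. We now bound three bad events.
\begin{itemize}
\item For some $i$, the median of the group averages of $Z_i^*$ is not within $\varepsilon\phi_i$ of $\phi_i$. By the median principle, this has probability at most $ne^{-K/8}\le1/20$.
\item In some round, $G^{(s)}$ misses an $S$-light edge. By Lemma~\ref{lem:sparse}(2), this has probability at most $KMm2^{-L}\le1/20$.
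\item The algorithm stops in line~\ref{line:stop}. By Lemma~\ref{lem:sparse}(1) and Markov's inequality, this has probability at most $49/980=1/20$.
\end{itemize}
If none of them occurs, then $Z_i=Z_i^*$ in every round by Lemma~\ref{lem:light}(3), and the output has the required accuracy. The pilot fails with probability at most $1/20$, so the total failure probability is at most $1/5$.

(2) Let the number of runs be the smallest odd integer that is at least $8\ln(1/\delta)$. Apply the median principle to the box $\prod_{i\in N}[(1-\varepsilon)\phi_i,(1+\varepsilon)\phi_i]$. Each median can be selected in linear time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

This section shows that the dependence on $n$ in Theorem~\ref{thm:perm} and the dependence on $m$ in Theorem~\ref{thm:main} are best possible, up to logarithmic factors.

\subsection{Number of Permutations}

\begin{Theorem}\label{thm:permlower}
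For every $n\ge2$, there is a 0-1 weighted complete graph with $\phi_2>0$ on which the estimator of Theorem~\ref{thm:perm} satisfies
\[
\Prob[\phi_2^A=0]\ge1-\frac{M}{n(n-1)},\qquad
\Exp\Bigl[\Bigl(\frac{\phi^A_2-\phi_2}{\phi_2}\Bigr)^2\Bigr]=\frac{n(n-1)-1}{M}.
\]
\end{Theorem}

\begin{proof}
Give the edge $\{r,1\}$ weight one and all other edges weight zero. Then $v(S)=1$ if $1\in S$ and $|S|\ge2$, and $v(S)=0$ otherwise. Thus $\Delta_2(\pi)$ is the indicator of the event that $\pi$ begins with $1,2$, which has probability $1/(n(n-1))$. Both claims follow.
\end{proof}

For $n\ge3$, this game is neither supermodular nor submodular: the marginal contributions of player~2 to $\emptyset$, $\{1\}$ and $\{1,3\}$ are $0$, $1$ and $0$.

\subsection{Number of Inspected Weights}

\begin{Theorem}\label{thm:querylower}
Let $n\ge8$, $2n\le m\le n(n+1)/2$ and $0<\varepsilon<1/3$. There is a graph $G$ with $n$ players and $m$ edges, including all root edges, with the following property. If a randomized algorithm approximates $\phi_1$ within relative error $\varepsilon$ with probability at least $3/4$ for every 0-1 weighting of $G$, then on some weighting it reads at least $m/128$ weights in expectation.
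\end{Theorem}

\begin{proof}
Let $q=\lfloor\sqrt m/4\rfloor$. Then $q\ge\sqrt m/8$, $2q+2\le n$ and $n+1+q+q^2\le m$. Choose disjoint sets $V_1,V_2\subseteq N\setminus\{1,2\}$ of size $q$. Let $G$ contain the root edges, the edge $\{1,2\}$, all edges from player $2$ to $V_1$, all edges between $V_1$ and $V_2$, and arbitrary further edges up to a total of $m$.

Let $w_0$ be zero on $\{r,1\}$, on $\{1,2\}$, on the edges from $2$ to $V_1$ and on the edges from $r$ to $V_2$, and let it be one elsewhere. For $x\in V_1$ and $y\in V_2$, obtain $w_{xy}$ from $w_0$ by lowering the weight of $xy$ to zero.

In all these instances, $g_{1j}\equiv0$ for $j\ne2$. Also $g_{12}(S)=0$ if a zero-weight path joins $2$ to $r$ in $G[S\cup\{r,2\}]$, and $g_{12}(S)=1$ otherwise. Under $w_0$ there is no such path, so $\phi_1=1/2$ by Theorem~\ref{thm:decomp}(2). Under $w_{xy}$ there is one exactly when $x,y\in S$. The players $2,x,y$ all precede $1$ with probability $1/4$, so in this case $\phi_1=1/2-1/4=1/4$.

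The output therefore exceeds $1/3$ with probability at least $3/4$ on $w_0$, and with probability at most $1/4$ on $w_{xy}$. With the same random choices, the two executions agree until the weight of $xy$ is read. Hence, on $w_0$, each of these $q^2$ weights is read with probability at least $1/2$. Finally, $q^2/2\ge m/128$.
\end{proof}

If $\sqrt{n/m}\le\varepsilon<1/3$, then $m>9n$ and $\tau=O(m\log^3n)$. In this range, Algorithm~\ref{alg:main} is therefore optimal up to a factor $O(\log^3n)$.

\section{Summary of Contributions and Conclusions}\label{sec:conclusion}

\subsection{MCST Game}

We now turn to the Shapley value $\varphi$ of the cost game. Setting $\hat\varphi_i=w(ri)-\hat\phi_i$ in Theorem~\ref{thm:main} gives the guarantee of \cite[Section~6.1]{jm} within the new time bound.

\begin{Cor}
Under the assumptions of Theorem~\ref{thm:main}, one can compute in $O(\tau\log(2/\delta))$ operations a vector $\hat\varphi$ such that
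\[
\Prob\bigl[\forall i\in N,\ |\hat\varphi_i-\varphi_i|\le\varepsilon\,(w(ri)-\varphi_i)\bigr]\ge1-\delta .
\]
\end{Cor}

One might hope to replace the error bound by $\varepsilon|\varphi_i|$. The next theorem shows that this is unlikely to be possible. It relies on Ando's theorem~\cite{ando} that computing $\varphi$ for 0-1 weighted complete graphs is \#P-hard.

\begin{Theorem}\label{thm:sign}
Determining the sign of $\varphi_i$ is \#P-hard under polynomial-time Turing reductions, even on complete graphs whose weights take two rational values and satisfy the triangle inequality. Consequently, an FPRAS for $\varphi$ would imply $\mathrm{P}^{\#\mathrm{P}}=\mathrm{BPP}$.
\end{Theorem}

\begin{proof}
Take a 0-1 weighted complete graph and a player $i$. The number $\varphi_i$ is a multiple of $1/n!$ in $[-(n-1),1]$. Add four new players $z_1,\dots,z_4$. Give the edges $iz_l$ weight zero and all other new edges weight one. For 0-1 weights, the cost of an MST is the number of components of the zero-weight subgraph minus one. The new cost function is therefore
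\[
c(S\cap N)+\sum_{l=1}^4\ind[z_l\in S,\ i\notin S].
\]
Each indicator contributes $-1/2$ to the Shapley value of $i$.

Now add a rational number $y\ge1$ to every weight. The weights become $y$ and $y+1$, so they satisfy the triangle inequality. The cost of $S$ grows by $y|S|$, and the Shapley value of $i$ becomes $\varphi_i-2+y$. Its sign compares $y$ with $2-\varphi_i\in[1,n+1]$. Binary search over the multiples of $1/n!$ thus finds $\varphi_i$ with $O(n\log n)$ sign queries of polynomial size.

An estimate with error at most $|\varphi_i|/2$ determines the sign. After amplification of its success probability, an FPRAS would answer all these queries correctly with high probability.
\end{proof}

\subsection{Concluding Remarks}

We decomposed marginal savings into non-increasing edge contributions. This lowered the sample bound of Jimbo and Matsui from order $n^6$ to the correct order $n^2$, and it led to an FPRAS whose running time is $m+n/\varepsilon^2$ up to logarithmic factors. The constants in Algorithm~\ref{alg:main} were chosen to keep the proofs short, and we have not tested the algorithm experimentally.

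Our lower bound for general algorithms does not address the term $n/\varepsilon^2$, and we do not know whether it can be reduced when $\varepsilon$ is much smaller than $\sqrt{n/m}$. We also leave open whether MCST-saving games admit a deterministic fully polynomial-time approximation scheme.

\end{document}
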